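\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SO}{\operatorname{SO}(3)}
\newcommand{\MI}{{\mathbb I}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cat}{\operatorname{cat}}
\newcommand{\dist}{\operatorname{dist}}

\title{Global Attitude Tracking on $\SO$ with Smooth Time-Varying Feedback and at Most Three Delayed Transients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies global attitude tracking for a fully actuated rigid body with known inertia and measured state. Existing global designs evade the topology of $\SO$ through a discontinuity, either along the motion or with respect to the initial condition. We construct one smooth, memoryless, time-varying feedback under which the reference is Lyapunov stable and every solution converges to it exponentially, at a prescribed rate. The stability is necessarily not uniform in the initial time. Still, all solutions starting at a given time obey a common exponential bound, up to three delayed transients whose times depend on the initial state. More generally, when one of $N$ continuous controllers is selected at the initial time, a bound with $n$ delayed transients is achievable if and only if $N(n+1)\ge4$. The designs extend to unknown constant disturbances, with a known bound required only for $N>1$. For controllers that may store the initial state, the same criterion holds for regulation on any closed connected manifold, with its Lusternik--Schnirelmann category in place of four.
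\end{abstract}

\section{Introduction}

The attitudes of a rigid body form the rotation group $\SO$, which is not contractible. For this reason no continuous time-invariant feedback makes an attitude globally asymptotically stable~\cite{BB}. The obstruction extends to uniform stabilization by time-varying feedback~\cite{BPM}, and there is a version for dynamic feedback~\cite{BK}. Smooth attitude controllers are therefore designed to be almost global~\cite{Kod88,BM}. They fail on the stable manifolds of some undesired equilibria, and the error can stay large for an arbitrarily long time near those manifolds~\cite{LLM}.

Hybrid controllers remove the exceptional set by letting an internal variable jump~\cite{MT}. They can provide global exponential stability~\cite{Lee15,BAT}, and their jumps can be placed behind an integrator so that the torque is continuous in time~\cite{MT,WT}. The controller itself remains discontinuous.

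Lee, Chang and Eun~\cite{LCE} moved the discontinuity to the initial time. If the initial error is large, their controller tracks a shifted reference, which is computed from the initial attitude and converges to the true one. Their main theorem \cite[Theorem III.8 and Corollary III.9]{LCE} gives an exponential estimate for every initial attitude, provided that the initial angular velocity error lies in a bounded set determined by the gains. The controller stores the initial condition and depends on it discontinuously. This leaves two questions. The first, which \cite{LCE} recalls from the work of Mayhew and Teel, is whether time-varying feedback can stabilize globally with no discontinuity. The second is how much discontinuity a given convergence guarantee requires.

This paper answers the first question affirmatively for the classical, non-uniform notion of global asymptotic stability. We add one term to a standard gradient controller. It places the undesired equilibria within a distance of order $\eps$ from the desired attitude, and $\eps$ is then decreased exponentially. Solutions that are trapped near an undesired equilibrium thus converge as well. The feedback is explicit and memoryless. In the error variables it is real analytic and globally Lipschitz, uniformly in time, and it works for all initial attitudes and angular velocities. To our knowledge, no continuous attitude feedback was previously known to give global asymptotic stability.

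The price is that a solution may come close to the reference and later make another turn before settling. We show that there are at most three such delayed transients, and that their heights and widths are bounded uniformly, although their times are not. This also gives a way to answer the second question. With a single initial choice among $N$ controllers, $n$ delayed transients suffice exactly when
\[
N(n+1)\ge4.
\]
The extreme cases $(N,n)=(1,3)$, $(2,1)$ and $(4,0)$ are attained within one family of memoryless laws, the last two with cubic damping and a sufficiently large fixed gain. The case $(4,0)$ is the estimate of \cite{LCE} on the whole state space, with four laws in place of a continuum of shifted references. Unlike hybrid designs, the proposed laws are not claimed to be globally robust to persistent noise.

Several ingredients are classical. The distinction between asymptotic stability and its uniform variants goes back to Massera~\cite{Mas}. The added term is modeled on the textbook flow on the circle whose only equilibrium is attractive but unstable. Imposing a first-order flow on a mechanical system is due to Koditschek; see \cite{Kva} for its history and a geometric treatment. Counting domains of continuity by topological invariants is due to Farber~\cite{Far} in motion planning, and Baryshnikov~\cite{Bar} studies the discontinuities of stabilizing feedback. In particular, the necessity of $N\ge4$ for $n=0$ is the known category bound for $\SO$. The contributions here are the smooth global law and the exact exchange between $N$ and $n$.

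Section~\ref{sec:PF} formulates the problem. Section~\ref{sec:ATC} constructs the controllers and proves that the counts are optimal. Disturbances are treated in Section~\ref{sec:AATC}, and other configuration manifolds in Section~\ref{sec:M}.

\section{Problem Formulation}\label{sec:PF}

\subsection{Mathematical Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector or a matrix, $\|\cdot\|_2$ for the operator norm, and $e_1,e_2,e_3$ for the standard basis of $\R^3$. The hat map is defined by $\hat xy=x\times y$.

The unit sphere $S^3$ covers $\SO$ twice through
\[
q=(q_0,x)\mapsto Q=I+2q_0\hat x+2\hat x^2 .
\]
An analytic function of $q$ that is even defines an analytic function of $Q$. All feedback laws below are of this kind, so none of them depends on the sign of $q$. Put $r=\|x\|$. Then $\|Q-I\|=2\sqrt2\,r$, and $Q$ is a half turn exactly when $q_0=0$. The equation $\dot Q=Q\hat\omega$ lifts to
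\begin{equation}\label{eq:quat}
\dot q_0=-\tfrac12x\cdot\omega,\qquad \dot x=\tfrac12(q_0\omega+x\times\omega),
\end{equation}
and $\|\dot q\|=\|\omega\|/2$. For $F:\SO\to\R^3$, the matrix $\nabla F$ is defined by $\frac{d}{dt}F(Q)=(\nabla F)\omega$.

We use the Borsuk--Ulam theorem in the following form: every continuous odd map $S^3\to\R^3$ has a zero~\cite{Mat}.

\subsection{Attitude Dynamics and Control Objective}

The rigid body is described by
\begin{equation}\label{eq:plant}
\dot R=R\hat\Omega,\qquad \MI\dot\Omega=(\MI\Omega)\times\Omega+\tau+\Delta .
\end{equation}
The state $(R,\Omega)\in\SO\times\R^3$ is measured, the inertia matrix $\MI=\MI^T>0$ is known, $\tau$ is the control torque, and $\Delta$ is a constant disturbance. A smooth reference satisfies $\dot R_d=R_d\hat\Omega_d$. No bound on $\Omega_d$ or $\dot\Omega_d$ is assumed. As in \cite{LCE}, the error is measured by
\[
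E_R=R-R_d,\qquad e_\Omega=\Omega-\Omega_d,\qquad z=\|E_R\|+\|e_\Omega\|.
\]

Let $Q=RR_d^T$ and $\omega=R_de_\Omega$, so that $z=2\sqrt2\,r+\|\omega\|$. We have $\dot Q=R\hat e_\Omega R_d^T$ and $\dot\omega=R_d(\Omega_d\times\Omega+\dot\Omega-\dot\Omega_d)$. Hence the torque
\begin{equation}\label{eq:tau}
\tau=-(\MI\Omega)\times\Omega+\MI(R_d^Tu+\Omega\times\Omega_d+\dot\Omega_d)
\end{equation}
gives
\begin{equation}\label{eq:err}
\dot Q=Q\hat\omega,\qquad \dot\omega=u+R_d\MI^{-1}\Delta .
\end{equation}

The objective is an estimate
\begin{equation}\label{eq:goal}
z(t)\le c\,z(0)\Big(e^{-\lambda t}+\sum_{j=1}^ne^{-\lambda|t-t_j|}\Big),\qquad t\ge0 .
\end{equation}
We call the terms in the sum \emph{delayed transients}. For $n=0$, this is the usual exponential estimate. For any $n$, it implies $z(t)=O(e^{-\lambda t})$.

\begin{definition}\label{def:strategy}
A rule assigning a control signal to each initial state is an \emph{$(N,n)$-strategy} with rate $\lambda>0$ if the following hold.
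\begin{itemize}
\item[(a)] The initial states can be split into at most $N$ sets, on each of which the resulting attitude is jointly continuous in time and the initial state.
\item[(b)] There is one constant $c$ such that every solution satisfies \eqref{eq:goal}, for some times $t_j\ge0$ that may depend on the solution.
\end{itemize}
\end{definition}

The sets in (a) are arbitrary. A smooth feedback whose solutions exist for all $t\ge0$ satisfies (a) with $N=1$, even if it is time-varying, or has internal states that are initialized continuously.

\section{Attitude Tracking Controls}\label{sec:ATC}

In this section $\Delta=0$, and the rate $\lambda>0$ is prescribed. We first construct a single smooth law. We then reduce the number of transients by an initial selection, and finally show that no further reduction is possible.

\subsection{Smooth Global Tracking Strategy}

Let $D$ be $\lambda\diag(3,4,5)$ or $\lambda\diag(4,3,5)$, let $a\in\R^3$ satisfy $\|a\|\le1$, and let $b$ be $30\lambda(1,1,1)$ or $0$. Note that $\|b\|\le52\lambda$. For $\eps>0$, define the commanded velocity
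\begin{equation}\label{eq:v}
v(Q,\eps)=-2(q_0Dx-x\times Dx+fx),\qquad
f=a\cdot Dx+\frac{b\cdot x}{\sqrt{r^2+\eps^2}} .
\end{equation}
It is even in $q$. With $s=\omega-v$, the proposed controller is \eqref{eq:tau} with
\begin{equation}\label{eq:u}
u=(\nabla v)v+\dot\eps\,\partial_\eps v-(k+\nu\|s\|^2)s,\qquad k\ge180\lambda,\quad\nu\ge0,
\end{equation}
and
\begin{equation}\label{eq:eps}
\eps(t)=\eps_0e^{-\lambda t},\qquad \eps_0>0 .
\end{equation}
The numerical constants are chosen for short proofs and are not optimized.

The first two terms of $v$ give the gradient descent of $\frac12x\cdot Dx$, a weighted trace function as in \cite{Kod88}. The term containing $b$ is the one that moves its undesired equilibria. The parameters $a$ and $\nu$ may be set to zero until Section~\ref{sec:sel}. We begin by showing that the gains stay bounded as $\eps\to0$.

\begin{lemma}\label{lem:bounds}
For all $Q$ and $\eps>0$, $\|v\|\le124\lambda r$ and $\|\nabla v\|_2\le176\lambda$. The maps $(\nabla v)v$ and $\eps\,\partial_\eps v$ vanish at $Q=I$ and are Lipschitz in $Q$, uniformly in $\eps$.
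\end{lemma}

\begin{proof}
For any $q\in\R^4$ and $y\in\R^3$, we have $\|q_0y-x\times y\|\le\|q\|\|y\|$. Together with $|f|\le57\lambda$, this gives the first bound. It also shows that the derivative of $q_0Dx-x\times Dx$ with respect to $q$ has norm at most $10\lambda$ on $S^3$. The same bound holds for the derivative of $(a\cdot Dx)x$.

Let $\varrho=\sqrt{r^2+\eps^2}$ and $\psi=(b\cdot x)x/\varrho$. Each of the three terms of
\[
\partial_x\psi=\frac{b\cdot x}{\varrho}I+\frac{xb^T}{\varrho}-\frac{b\cdot x}{\varrho^3}xx^T
\]
has operator norm at most $52\lambda$. Since $\|\dot q\|=\|\omega\|/2$, we obtain $\|\nabla v\|_2\le(10+10+156)\lambda$.

Both $\psi$ and $\eps\,\partial_\eps\psi$ are smooth and positively homogeneous of degree one in $(x,\eps)\in\R^4\setminus\{0\}$. Their first derivatives are therefore bounded, and their second derivatives are $O(1/\varrho)$. This proves the Lipschitz bound for $\eps\,\partial_\eps v$. In the derivative of $(\nabla v)v$, the second derivatives of $v$ are multiplied by $v=O(r)$, and $r\le\min\{1,\varrho\}$. So that derivative is bounded too. Finally, $v(I,\eps)=0$ for all $\eps$.
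\end{proof}

The next three lemmas concern the kinematics $\dot Q=Q(v+s)^\wedge$ with an arbitrary continuous input $s(t)$. Define
\[
\mu=\frac{\eps}{60(1+\eps)} .
\]
For later use in Section~\ref{sec:AATC}, we allow any $C^1$ function $\eps(t)$ with $\eps(0)=\eps_0$ such that
\begin{equation}\label{eq:adm}
-\lambda\eps\le\dot\eps\le0,\qquad \dot\eps=-\lambda\eps\ \text{ whenever } r>\mu .
\end{equation}
This includes \eqref{eq:eps}, and it implies
\begin{equation}\label{eq:slow}
\eps(t)\ge\eps(t')e^{-\lambda(t-t')},\qquad \mu(t)\ge\mu(t')e^{-\lambda(t-t')}\qquad(t\ge t').
\end{equation}

\begin{lemma}\label{lem:polar}
A continuous lift of $Q(t)$ satisfies
\begin{equation}\label{eq:lift}
\dot q_0=f-\theta q_0+\rho_0,\qquad \dot x=-Dx-\theta x+\rho,
\end{equation}
where $\theta=q_0f-x\cdot Dx$ and $\rho_0^2+\|\rho\|^2=\|s\|^2/4$. Where $r>0$, put
\[
y=x/r,\qquad \varphi=y\cdot Dy,\qquad \eta=\operatorname{artanh}q_0 .
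\]
Then $r=1/\cosh\eta$, and
\begin{align}
\dot\eta&=f+q_0\varphi-\frac{y\cdot s}{2r},& \dot r&=-q_0r\dot\eta,\label{eq:eta}\\
\dot y&=(\varphi I-D)y+w,& \|w\|&\le\frac{\|s\|}{2r}.\label{eq:y}
\end{align}
\end{lemma}

\begin{proof}
Substitute $\omega=v+s$ into \eqref{eq:quat}, and use $x\times(x\times Dx)=(x\cdot Dx)x-r^2Dx$. This gives \eqref{eq:lift} with $\rho_0=-\frac12x\cdot s$ and $\rho=\frac12(q_0s+x\times s)$. The remaining equations follow from $\dot\eta=\dot q_0/r^2$ and $\dot y=(I-yy^T)\dot x/r$.
\end{proof}

These equations explain the design. Take $a=0$, $b\ne0$, $s=0$, and freeze $\eps$. An undesired equilibrium has $y=\pm e_i$ and $30\lambda r/\sqrt{r^2+\eps^2}=|q_0|D_{ii}$, so it satisfies $r<\eps/5$. In the smaller ball $r\le\mu$, the gradient term dominates, as we show next.

\begin{lemma}\label{lem:capture}
Let $t'\ge0$ and $0<M\le\mu(t')$. If $r(t')\le M$ and $\|s(t)\|\le\lambda Me^{-\lambda(t-t')}$ for all $t\ge t'$, then $r(t)\le Me^{-\lambda(t-t')}$ for all $t\ge t'$.
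\end{lemma}

\begin{proof}
If $0<r\le\mu$, then $|f|\le52\lambda r(1+1/\eps)\le\frac{52}{60}\lambda$ and $q_0^2\varphi\ge3\lambda(1-60^{-2})$. By \eqref{eq:eta},
\begin{equation}\label{eq:rdot}
\dot r\le-2\lambda r+\tfrac12\|s\|\qquad(0<r\le\mu).
\end{equation}
The function $\bar r(t)=Me^{-\lambda(t-t')}$ is at most $\mu(t)$, by \eqref{eq:slow}. Whenever $r=\bar r$, we therefore have $\dot r\le-\frac32\lambda\bar r<\dot{\bar r}$. Thus $r$ never exceeds $\bar r$.
\end{proof}

The following lemma is the main step. The axis $y$ visits each coordinate axis at most once, and each visit produces at most one transient.

\begin{lemma}\label{lem:three}
Let $b\ne0$ and $T\ge0$, and suppose that
\begin{equation}\label{eq:small}
\|s(t)\|\le\frac{\lambda}{50}\mu(0)e^{-\lambda t}\qquad\text{for all }t\ge T.
\end{equation}
Then there are $t_1,t_2,t_3\ge0$ such that
\begin{equation}\label{eq:three}
r(t)\le C\Big(e^{-\lambda(t-T)}+\sum_{j=1}^3e^{-\lambda|t-t_j|}\Big),\qquad t\ge0,
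\end{equation}
where $C$ depends only on $\eps_0$. If $|x_i(T)|\ge1/5$ for the index $i$ with $D_{ii}=3\lambda$, then one term of the sum suffices.
\end{lemma}

\begin{proof}
Equations \eqref{eq:eta} and \eqref{eq:y} keep their form when the coordinates are permuted. We may therefore take $D=\lambda\diag(3,4,5)$.

\emph{Step 1: entering the inner ball.} Let $T_c$ be the first time $t\ge T$ with $r\le\mu$, or $\infty$ if there is none, and let $J=[T,T_c)$. By \eqref{eq:adm}, \eqref{eq:slow} and \eqref{eq:small}, on $J$ we have
\begin{equation}\label{eq:onJ}
\dot\eps=-\lambda\eps,\qquad \eps(t)\le\eps_0e^{-\lambda(t-T)},\qquad \frac{\|s\|}{2r}\le\frac{\lambda}{100}.
\end{equation}
If $T_c<\infty$, apply Lemma~\ref{lem:capture} at $t'=T_c$ with $M=\mu(T_c)\le\eps_0e^{-\lambda(T_c-T)}$. It gives $r(t)\le\eps_0e^{-\lambda(t-T)}$ for $t\ge T_c$. For $t\le T$, \eqref{eq:three} follows from $r\le1$. It remains to consider $J$.

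\emph{Step 2: motion of the axis.} We have $\varphi-3\lambda\ge\lambda(1-y_1^2)$ and $5\lambda-\varphi\ge\lambda(1-y_3^2)$. On $K=[1/5,\sqrt{24}/5]$, the concave function $\sigma(1-\sigma^2)$ is at least $\sqrt{24}/125>\frac1{40}+\frac1{100}$. Hence \eqref{eq:y} and \eqref{eq:onJ} give
\[
\frac{d|y_1|}{dt}\ge\frac{\lambda}{40}\ \text{ if }|y_1|\in K,\qquad
\frac{d|y_3|}{dt}\le-\frac{\lambda}{40}\ \text{ if }|y_3|\in K .
\]
So $|y_1|$ crosses $K$ only upward, $|y_3|$ crosses it only downward, and each spends at most $40/\lambda$ units of time in $K$. Consequently, the subsets
\[
J_1=\Big\{|y_1|>\tfrac{\sqrt{24}}5\Big\},\quad
J_2=\Big\{|y_1|<\tfrac15,\ |y_3|<\tfrac15\Big\},\quad
J_3=\Big\{|y_3|>\tfrac{\sqrt{24}}5\Big\}
\]
of $J$ are intervals, possibly empty, and the rest of $J$ has measure at most $L=80/\lambda$. If $|x_1(T)|\ge1/5$, then $|y_1|\ge1/5$ throughout $J$, so $J_2$ and $J_3$ are empty.

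\emph{Step 3: one transient in each interval.} On $J_i$, the two components of $y$ other than $y_i$ are smaller than $1/5$ in magnitude. Thus $|y_1+y_2+y_3|\ge(\sqrt{23}-2)/5>1/2$, and $b\cdot y$ has a constant sign $\varsigma$ on $J_i$. Put $\zeta=\varsigma\eta$. When $r\ge\eps$, \eqref{eq:eta} gives
\begin{equation}\label{eq:zeta}
\dot\zeta\ge\frac{15\lambda}{\sqrt2}-5\lambda(r+|q_0|)-\frac{\lambda}{100}\ge3\lambda,
\end{equation}
because $r+|q_0|\le\sqrt2$.

Let $\ell=-\log\eps$, so that $\dot\ell=\lambda$, and let $B=\{t\in J_i:|\zeta|\le\ell\}$. Since $e^{-|\zeta|}\le r\le2e^{-|\zeta|}$, inequality \eqref{eq:zeta} holds on $B$, while $r\le2\eps$ on $J_i\setminus B$.

The set $B$ is an interval. Indeed, from any time in $B$ onward we have $\ell\ge0$. Every later zero of $\zeta+\ell$ or $\zeta-\ell$ in $J_i$ then lies in $B$, where both functions have positive derivative. Hence $\zeta+\ell$ stays nonnegative, and $\zeta-\ell$ stays positive once it is positive.

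If $B$ is empty, set $t_i=0$. Otherwise, let $t_i$ be the zero of $\zeta$ in $B$ if there is one, $t_i=\inf B$ if $\zeta>0$ on $B$, and $t_i=\sup B$ if $\zeta<0$ on $B$. The last value is finite by \eqref{eq:zeta}. In each case $|\zeta(t)|\ge\lambda|t-t_i|$ on $B$. Therefore
\begin{equation}\label{eq:Ji}
r(t)\le2\eps_0e^{-\lambda(t-T)}+2e^{-\lambda|t-t_i|},\qquad t\in J_i .
\end{equation}

\emph{Step 4: the remaining times.} On $J$, $|\dot\eta|\le(52+5\sqrt2+0.01)\lambda<60\lambda$, so $|\dot r|\le60\lambda r$. Let $t\in J$. If $t\le T+2L$, then $r(t)\le e^{2\lambda L}e^{-\lambda(t-T)}$. Otherwise, $[t-2L,t]$ contains a point $t'$ of some $J_i$, and $r(t)\le e^{120\lambda L}r(t')$. The right side of \eqref{eq:Ji} changes by at most a factor $e^{2\lambda L}$ between $t'$ and $t$. As $\lambda L=80$, this proves \eqref{eq:three}, with one term for each nonempty $J_i$.
\end{proof}

We now turn to the velocity loop. Since $\dot v=(\nabla v)(v+s)+\dot\eps\,\partial_\eps v$, the control \eqref{eq:u} yields
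\begin{equation}\label{eq:s}
\dot s=-(k+\nu\|s\|^2)s-(\nabla v)s+d
\end{equation}
with $d=0$. The input $d$ is included for Section~\ref{sec:AATC}. Put $\kappa=k-176\lambda\ge4\lambda$.

\begin{lemma}\label{lem:s}
Suppose that $\|d(t)\|\le d_0e^{-kt}$, and let
\begin{equation}\label{eq:M}
M=r(0)+\frac{\|s(0)\|}{\lambda}+\frac{d_0}{176\lambda^2},\qquad
S=\int_0^\infty e^{\lambda t}\|s(t)\|\,dt .
\end{equation}
\begin{itemize}
\item[(i)] We have $\|s(t)\|\le\lambda Me^{-2\lambda t}$ for all $t\ge0$, and $S\le M$.
\item[(ii)] Let $\nu=k$ and fix $T>0$. As $k\to\infty$, both $S$ and $\sup_{t\ge T}e^{\lambda t}\|s(t)\|$ tend to zero, uniformly over all initial states and over bounded $d_0$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bounds}, almost everywhere,
\begin{equation}\label{eq:sdot}
\frac{d}{dt}\|s\|\le-\kappa\|s\|-\nu\|s\|^3+\|d\| .
\end{equation}
Let $Y_2=d_0(e^{-\kappa t}-e^{-kt})/(176\lambda)$, which solves $\dot Y_2=-\kappa Y_2+d_0e^{-kt}$. Then $\|s\|\le\|s(0)\|e^{-\kappa t}+Y_2$. This proves (i). It also shows that $\omega$ is bounded, so solutions exist for all $t\ge0$.

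The function $Y_1=(e^{2\kappa t}-1)^{-1/2}$ solves $\dot Y_1=-\kappa(Y_1+Y_1^3)$ and tends to infinity as $t\downarrow0$. For $\nu=k\ge\kappa$, the sum $Y_1+Y_2$ is a supersolution of \eqref{eq:sdot}, and so it bounds $\|s\|$. It follows that $e^{\lambda t}\|s(t)\|\le F(\kappa t)$, where
\[
F(\sigma)=e^{\sigma/2}\Big((e^{2\sigma}-1)^{-1/2}+\frac{d_0e^{-\sigma}}{176\lambda}\Big).
\]
This function is integrable on $(0,\infty)$ and vanishes at infinity, which gives (ii).
\end{proof}

The lemmas combine into the first main result.

\begin{theorem}\label{thm:smooth}
Choose any $\lambda>0$, $\eps_0>0$, $k\ge180\lambda$ and $\nu\ge0$. Apply the control \eqref{eq:tau}, \eqref{eq:v}--\eqref{eq:eps} with $b=30\lambda(1,1,1)$.
\begin{itemize}
\item[(i)] There are $c_0,\delta_0>0$, depending only on $\lambda$, such that $z(0)\le\delta_0\mu(0)$ implies $z(t)\le c_0z(0)e^{-\lambda t}$.
\item[(ii)] Every initial state in $\SO\times\R^3$ satisfies \eqref{eq:goal} with $n=3$, where $c$ depends only on $\lambda$ and $\eps_0$.
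\item[(iii)] The feedback $u$ is real analytic in $(t,Q,\omega)$. For $\nu=0$, it is globally Lipschitz in $(Q,\omega)$, uniformly in $t$, and $\|u\|$ is at most a constant multiple of $z$.
\end{itemize}
The same statements hold from any initial time $t_0$, with $\eps(t_0)$ in place of $\eps_0$. In particular, the reference is globally asymptotically stable: for every initial time, it is Lyapunov stable and attracts all solutions.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bounds}, $z$ and $r+\|s\|/\lambda$ are within constant factors of each other, and the factors depend only on $\lambda$. Take $M$ from \eqref{eq:M} with $d_0=0$, so that $M$ is comparable to $z(0)$. In view of Lemma~\ref{lem:s}(i), it suffices to estimate $r$.

If $M=0$, the errors stay at zero. If $0<M\le\mu(0)$, Lemma~\ref{lem:capture} gives $r(t)\le Me^{-\lambda t}$. This proves (i), and (ii) for these initial states.

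If $M>\mu(0)$, define $T>0$ by $e^{\lambda T}=50M/\mu(0)$. For $t\ge T$, we have $\|s(t)\|\le\lambda Me^{-\lambda T}e^{-\lambda t}$, which is \eqref{eq:small}. Lemma~\ref{lem:three} then gives
\[
r(t)\le\frac{50CM}{\mu(0)}\Big(e^{-\lambda t}+\sum_{j=1}^3e^{-\lambda|t-t_j|}\Big),
\]
and (ii) follows.

Part (iii) follows from \eqref{eq:v}--\eqref{eq:eps} and Lemma~\ref{lem:bounds}. Finally, the closed-loop error equations depend on time only through $\eps(t)$. Changing the initial time therefore only changes $\eps_0$.
\end{proof}

Although the times $t_j$ are not known in advance, several measures of performance do not depend on them.

\begin{corollary}\label{cor:time}
Under the assumptions of Theorem~\ref{thm:smooth}, every solution satisfies
\[
\int_0^\infty z(t)\,dt\le\frac{7c}{\lambda}z(0).
\]
For $0<\delta<4cz(0)$, the set $\{t:z(t)>\delta\}$ is covered by four intervals of total length at most $\frac7\lambda\log\frac{4cz(0)}{\delta}$.
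\end{corollary}

\begin{proof}
For the first claim, integrate \eqref{eq:goal}. For the second, $z(t)>\delta$ forces one of the four exponentials in \eqref{eq:goal} to exceed $\delta/(4cz(0))$.
\end{proof}

Up to constants, these are the bounds that global exponential stability would give. A smooth almost global controller with a fixed undesired equilibrium satisfies neither of them, even within its region of attraction, because solutions that start near that equilibrium stay there arbitrarily long.

\subsection{Global Tracking with an Initial Selection}\label{sec:sel}

We next allow one choice of the parameters $(a,D)$ at $t=0$, in the spirit of \cite{LCE}. The following kinematic lemma, again valid under \eqref{eq:adm}, identifies initial attitudes that have no delayed transient.

\begin{lemma}\label{lem:none}
Let $0<\alpha\le1/4$, and assume that $b=0$ or $\eps_0\ge52/\alpha$. If $|q_0(0)+a\cdot x(0)|\ge\alpha$ and $S\le\alpha/20$, then
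\[
r(t)\le\sqrt2\Big(\frac{r(0)}{\alpha}+\frac{13S}{\alpha^2}\Big)e^{-\lambda t},\qquad t\ge0 .
\]
\end{lemma}

\begin{proof}
Let $p=q_0+a\cdot x$, and put $g=x/p$ while $p\ne0$. From \eqref{eq:lift},
\[
\dot g=-Dg-\frac{b\cdot g}{\sqrt{r^2+\eps^2}}\,g+\frac{\rho-(\rho_0+a\cdot\rho)g}{p}.
\]
Since $1\le|q_0|+r\le|p|+2r$, we have $1/|p|\le1+2\|g\|$. In particular, $p$ cannot reach zero while $g$ is bounded. By \eqref{eq:slow}, $G=e^{\lambda t}\|g\|$ satisfies, almost everywhere,
\[
\dot G\le-2\lambda G+\frac{\|b\|}{\eps_0}G^2+\tfrac12(1+2G)^2e^{\lambda t}\|s\| .
\]
As long as $G\le2/\alpha$, the first two terms have a nonpositive sum, and $\frac12(1+2G)^2\le13/\alpha^2$. Then $G\le r(0)/\alpha+13S/\alpha^2<2/\alpha$. By continuity, this bound holds for all $t\ge0$. The claim follows from $r=|p|\|g\|\le\sqrt2\|g\|$.
\end{proof}

\begin{theorem}\label{thm:select}
Let $\lambda>0$, $0<\alpha\le1/4$ and $\eps_0=52/\alpha$. There is $k_*$ such that, for $k=\nu\ge k_*$, the control \eqref{eq:tau}, \eqref{eq:v}--\eqref{eq:eps} has the following properties. Here $(q_0,x)$ is the initial attitude error, the initial angular velocity is arbitrary, and $c$ depends only on $\lambda$ and $\alpha$.
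\begin{itemize}
\item[(i)] \emph{One law.} Take $b\ne0$ and $a=0$. Then \eqref{eq:goal} holds with $n=3$, and with $n=0$ whenever $|q_0|\ge\alpha$.
\item[(ii)] \emph{Two laws.} Take $b\ne0$ and
\[
(a,D)=\begin{cases}(0,\lambda\diag(3,4,5))&\text{if }\max\{|q_0|,|x_1|\}\ge1/4,\\ (e_3,\lambda\diag(4,3,5))&\text{otherwise.}\end{cases}
\]
Then \eqref{eq:goal} holds with $n=1$.
\item[(iii)] \emph{Four laws.} Take $b=0$ and $D=\lambda\diag(3,4,5)$, and let $a\in\{0,e_1,e_2,e_3\}$ maximize $|q_0+a\cdot x|$. Then $u$ is time-invariant, and \eqref{eq:goal} holds with $n=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $T=1/(2500\lambda)$. By Lemma~\ref{lem:s}(ii), we can choose $k_*\ge180\lambda$ such that $S\le\alpha/20$ and \eqref{eq:small} hold for all initial states. This has two consequences.

First, if $|q_0+a\cdot x|\ge\alpha$ initially, then Lemma~\ref{lem:none} and $S\le M$ give \eqref{eq:goal} with $n=0$.

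Second, suppose that $|x_i|\ge1/4$ initially, where $D_{ii}=3\lambda$. Then
\[
|x_i(T)-x_i(0)|\le\tfrac12\int_0^T\|v+s\|\,dt\le62\lambda T+\tfrac12S<\tfrac1{20}.
\]
So Lemma~\ref{lem:three} applies with one delayed term. Since $z(0)\ge\sqrt2/2$, we obtain \eqref{eq:goal} with $n=1$.

Part (i) follows from the first consequence and Theorem~\ref{thm:smooth}. In the first case of (ii), one of the two consequences applies directly. In the second case, either $|x_2|\ge1/4$, or $|x_3|>\sqrt{13}/4$ and hence $|q_0+x_3|>1/4$. Again one of them applies.

For (iii), if $|q_0|<1/4$, then $|x_j|>\sqrt5/4$ for some $j$, and $|q_0+x_j|>(\sqrt5-1)/4>1/4$. The maximum in (iii) is thus always at least $1/4$, and the first consequence applies.
\end{proof}

Part (iii) gives the exponential estimate of \cite[Theorem III.8]{LCE} for all angular velocities, with fixed gains. By part (i), a single smooth law gives that estimate outside an arbitrarily thin layer around the half turns, and it still converges exponentially from every state inside the layer.

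\subsection{Optimality of the Strategies}

The lower bound uses only continuity. It does not depend on how the torque is generated.

\begin{lemma}\label{lem:BU}
Suppose that Definition~\ref{def:strategy}(a) holds, and let $T_1,\dots,T_m\ge0$ be any times, where $Nm\le3$. Then some initial state with $e_\Omega(0)=0$ satisfies $\|E_R(T_j)\|=2\sqrt2$ for all $j=1,\dots,m$.
\end{lemma}

\begin{proof}
Let $A_i\subset S^3$ consist of those $q$ for which the initial state with attitude error $q$ and $e_\Omega=0$ lies in the $i$th set. Then $A_i=-A_i$, and the sets $A_i$ cover $S^3$. By the homotopy lifting property of coverings, the attitude errors lift to a continuous map $H_i:A_i\times[0,\infty)\to S^3$ with $H_i(q,0)=q$. Uniqueness of lifts gives $H_i(-q,t)=-H_i(q,t)$.

Let $A_{ij}^+$ and $A_{ij}^-$ be the subsets of $A_i$ on which the scalar part of $H_i(q,T_j)$ is positive and negative, respectively. They are antipodal to each other, disjoint, and relatively open in $A_i$. Define
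\[
F_{ij}(q)=\dist(q,A_{ij}^-)-\dist(q,A_{ij}^+),\qquad q\in S^3,
\]
with $F_{ij}=0$ if the two sets are empty. This function is continuous and odd. By relative openness, it has no zero in $A_{ij}^+\cup A_{ij}^-$.

There are at most three functions $F_{ij}$, so the Borsuk--Ulam theorem gives a common zero $q$. It lies in some $A_i$, but in none of the sets $A_{ij}^\pm$. Hence its attitude error is a half turn at every $T_j$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For any smooth reference and any $\lambda>0$, the rigid body \eqref{eq:plant} with $\Delta=0$ admits an $(N,n)$-strategy with rate $\lambda$ if and only if $N(n+1)\ge4$. In that case, an initial selection among at most $N$ smooth memoryless feedback laws suffices.
\end{theorem}

\begin{proof}
If $N(n+1)\ge4$, then $(N,n)$ dominates $(1,3)$, $(2,1)$ or $(4,0)$ componentwise, and Theorem~\ref{thm:select} applies.

Conversely, suppose that a strategy exists with $N(n+1)\le3$. Choose $L>0$ with $c(n+1)e^{-\lambda L}<1$, and let $T_j=2jL$ for $j=1,\dots,n+1$. Consider any solution with $e_\Omega(0)=0$. Each of its times $t_1,\dots,t_n$ is at distance less than $L$ from at most one $T_j$. So some $T_j$ is at distance at least $L$ from all of them, and from $0$. Since $z(0)\le2\sqrt2$, \eqref{eq:goal} gives $z(T_j)<2\sqrt2$. This contradicts Lemma~\ref{lem:BU}.
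\end{proof}

The dependence on the initial time in Theorem~\ref{thm:smooth} is also unavoidable, in agreement with \cite{BPM}. Suppose that a smooth memoryless law were uniformly stable and globally attractive. Choose $\delta$ such that $z(t_0)<\delta$ implies $z(t)<1$ for all $t\ge t_0$, whatever $t_0$ is. The open sets of initial states $\{z(t_0)<\delta\}$, $t_0\ge0$, cover the compact set $\{e_\Omega(0)=0\}$. A finite subcover gives one time at which all these solutions have $z<1$, contrary to Lemma~\ref{lem:BU}.

\section{Adaptive Attitude Tracking Controls}\label{sec:AATC}

We now allow $\Delta\ne0$. Subtract an estimate $\bar\Delta$ from the torque,
\begin{equation}\label{eq:atau}
\tau=-(\MI\Omega)\times\Omega+\MI(R_d^Tu+\Omega\times\Omega_d+\dot\Omega_d)-\bar\Delta,
\end{equation}
and generate it by the standard momentum observer~\cite{DM},
\begin{equation}\label{eq:obs}
\bar\Delta=k(\MI\Omega-\xi),\qquad \dot\xi=(\MI\Omega)\times\Omega+\tau+\bar\Delta .
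\end{equation}
The parameter $\eps$ may be adapted too. Let $h:\R\to[0,1]$ be smooth, with $h=1$ on $[1,\infty)$, and set
\begin{equation}\label{eq:aeps}
\dot\eps=-\lambda\eps\,h(r^2/\mu^2),\qquad \eps(0)=\eps_0>0 .
\end{equation}
The choice $h\equiv1$ recovers \eqref{eq:eps}. The resulting controller is smooth, and it depends on time only through the reference. Let $e_\Delta=\Delta-\bar\Delta$ and $\bar z=z+\|e_\Delta\|$.

\begin{theorem}\label{thm:adaptive}
Apply \eqref{eq:atau}--\eqref{eq:aeps} with $u$ given by \eqref{eq:v} and \eqref{eq:u}. In the following statements, the constants may also depend on $\MI$.
\begin{itemize}
\item[(i)] With the parameters of Theorem~\ref{thm:smooth}, its conclusions (i) and (ii) hold with $\bar z$ in place of $z$, for every $\Delta\in\R^3$ and every $\xi(0)$.
\item[(ii)] Suppose that $\|\Delta\|\le\delta$ for a known $\delta$, and take $\xi(0)=\MI\Omega(0)$. Then the estimates of Theorem~\ref{thm:select} hold with $\bar z$ in place of $z$, and with $k_*$ depending also on $\delta$.
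\end{itemize}
\end{theorem}

\begin{proof}
Equations \eqref{eq:plant} and \eqref{eq:obs} give $\dot e_\Delta=-ke_\Delta$. Hence \eqref{eq:s} holds with $d=R_d\MI^{-1}e_\Delta$, and Lemma~\ref{lem:s} applies with $d_0=\|\MI^{-1}\|_2\|e_\Delta(0)\|$. The number $M$ in \eqref{eq:M} is now comparable to $\bar z(0)$. The law \eqref{eq:aeps} satisfies \eqref{eq:adm}, so Lemmas~\ref{lem:capture}, \ref{lem:three} and \ref{lem:none} apply as well.

The estimates for $r$ and $s$ in Theorems~\ref{thm:smooth} and \ref{thm:select} were derived from these lemmas alone, and so they hold with $\bar z(0)$ in place of $z(0)$. For (ii), note that $d_0\le\|\MI^{-1}\|_2\delta$ independently of $k$, as Lemma~\ref{lem:s}(ii) requires. Adding $\|e_\Delta(t)\|\le\bar z(0)e^{-\lambda t}$ completes the proof.
\end{proof}

In comparison, the adaptive result \cite[Theorem IV.3]{LCE} is asymptotic and semi-global, and it assumes a known bound on $\Delta$ and bounded $\Omega_d$ and $\dot\Omega_d$.

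With $h\equiv1$, the neighborhood in Theorem~\ref{thm:smooth}(i) keeps shrinking, so a small persistent perturbation may eventually cause further turns. A dead zone in $h$ stops the shrinking once the error is small.

\begin{corollary}\label{cor:dead}
Let $h=0$ on $(-\infty,1/4]$, and allow any continuous perturbation $d$ in \eqref{eq:s}. Suppose that $r\le\mu/2$ and $\|s\|\le\lambda\mu$ at a time $t'$, and that $\|d(t)\|<\kappa\lambda\mu(t')$ for $t\ge t'$. Then both inequalities persist, and $\eps$ is constant for $t\ge t'$.
\end{corollary}

\begin{proof}
While the two inequalities hold, $\dot\eps=0$. If $r=\mu/2$, then $\dot r\le-\lambda\mu/2$ by \eqref{eq:rdot}. If $\|s\|=\lambda\mu$, then $\frac{d}{dt}\|s\|<0$ by \eqref{eq:sdot}. So neither inequality can be the first to fail.
\end{proof}

\section{Extension to Closed Manifolds}\label{sec:M}

The number four in Theorem~\ref{thm:sharp} is a topological invariant. Let $\mathcal M$ be a closed connected Riemannian manifold. Its Lusternik--Schnirelmann category $\cat\mathcal M$ is the least number of open sets that cover $\mathcal M$ and are each contractible in $\mathcal M$. With this convention it equals $2$ for spheres, $4$ for $\SO$, and $l+1$ for the $l$-torus~\cite{CLOT}.

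Consider the fully actuated system $\nabla_{\dot m}\dot m=u$ with a target $m_*\in\mathcal M$, where $\nabla$ is now the Levi-Civita connection. Definition~\ref{def:strategy} applies with $z=\dist(m,m_*)+\|\dot m\|$. The strategies below are computed from the stored initial state, like the shifted reference of \cite{LCE}. They are not memoryless.

\begin{theorem}\label{thm:M}
For any $\lambda>0$, this system admits an $(N,n)$-strategy with rate $\lambda$ if and only if $N(n+1)\ge\cat\mathcal M$. In that case, the control can be chosen smooth in time and in the initial state, on a neighborhood of each of the $N$ sets.
\end{theorem}

\begin{proof}
\emph{Necessity.} As in Theorem~\ref{thm:sharp}, choose $n+1$ times such that every solution starting at rest lies in a fixed small geodesic ball about $m_*$ at one of them. Follow the solution until that time, and then the radial geodesic. This covers $\mathcal M$ by $N(n+1)$ sets $A$, each carrying a continuous family of paths $\gamma_m:[0,1]\to\mathcal M$ from $m\in A$ to $m_*$.

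Each $A$ lies in an open set that is contractible in $\mathcal M$. This is known~\cite{Sri}, and we include the argument. Embed $\mathcal M$ in a Euclidean space, and choose $\delta$ such that its $\delta$-neighborhood retracts onto it. For $m\in A$, choose $\delta_m\in(0,\delta)$ such that $\gamma_{m'}$ is uniformly within $\delta$ of $\gamma_m$ whenever $m'\in A$ and $\|m'-m\|<2\delta_m$. Let $U\subset\mathcal M$ be the union of the open balls with centers $m\in A$ and radii $\delta_m$. Take a locally finite partition of unity $\psi_l$ on $U$ subordinate to these balls, with corresponding centers $m_l$, and set $\Gamma_m=\sum_l\psi_l(m)\gamma_{m_l}$.

At a given $m\in U$, every path in this sum is within $\delta$ of the one with the largest radius. So $\Gamma_m$ stays within $\delta$ of $\mathcal M$. Also, $\|\Gamma_m(0)-m\|<\delta$ and $\Gamma_m(1)=m_*$. Prepending the segment from $m$ to $\Gamma_m(0)$ and retracting contracts $U$ in $\mathcal M$. Hence $\cat\mathcal M\le N(n+1)$.

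\emph{Sufficiency.} We spread the join construction of Schwarz~\cite{Sch} along the time axis. Cover $\mathcal M$ by $N(n+1)$ open sets $U$, allowing repetitions, each with a smooth contraction $\gamma:U\times[0,1]\to\mathcal M$ from the inclusion to $m_*$. Fix one set $U_*$ that contains $m_*$. By composing its contraction with an ambient isotopy, we may assume that this contraction keeps $m_*$ fixed. Take a smooth partition of unity subordinate to the cover, with the weight of $U_*$ equal to one near $m_*$. Divide the sets into $N$ groups of $n+1$.

For $0\le t\le1$, prescribe $m(t)=\exp_{m(0)}(\beta(t)\dot m(0))$, where $\beta$ is smooth, $\beta(0)=0$, $\dot\beta(0)=1$, and $\beta$ is constant near $1$. This brings the system to rest at $m'=m(1)$, and $z(t)\le Cz(0)$ on $[0,1]$ for a constant $C$.

Select a group whose total weight at $m'$ is largest. Denote its weights and contractions by $\psi_j$ and $\gamma_j$, $j=0,\dots,n$. Define $0=t_0\le t_1\le\dots\le t_{n+1}=\infty$ by
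\[
e^{-t_j}=\frac{\psi_j(m')+\dots+\psi_n(m')}{\psi_0(m')+\dots+\psi_n(m')} .
\]
Let $\chi$ be a smooth nondecreasing function with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty]$. For $t\ge1$, prescribe
\[
m(t)=\gamma_j\big(m',\chi(t-t_j)\chi(t_{j+1}-t)\big)\qquad\text{if }t_j\le t<t_{j+1}.
\]
This is well defined, because $t_j<t_{j+1}$ implies $\psi_j(m')>0$.

On the open set where the group has positive weight, each $t_j$ is continuous with values in $[0,\infty]$, and smooth where it is finite. Moreover, $m(t)=m'$ whenever $t\ge1$ is within $1$ of a finite $t_j$. The motion, and hence $u=\nabla_{\dot m}\dot m$, is therefore smooth in time and in the initial state.

The weights have compact supports, so $z(t)$ is uniformly bounded for $t\ge1$. It vanishes unless $t$ is within $2$ of a finite $t_j$, $0\le j\le n$. This gives \eqref{eq:goal} whenever $z(0)$ is bounded away from zero. If $z(0)$ is small, then $m'$ is near $m_*$, and only the contraction of $U_*$ is used, with parameter $\chi(t)$. That contraction is smooth and fixes $m_*$. Thus $z(t)\le Cz(0)$ for all $t$, after enlarging $C$, and $z(t)=0$ for $t\ge2$. So \eqref{eq:goal} holds in this case too.
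\end{proof}

\section{Conclusions}

A single smooth, memoryless, time-varying feedback can make an attitude reference globally asymptotically stable, non-uniformly in the initial time, with exponential convergence of every solution. The topology of $\SO$ then appears as at most three delayed transients. An initial choice between two laws reduces this number to one, a choice among four removes the transients, and all of these counts are optimal.

The results are theoretical, and the constants in the proofs are too conservative to guide tuning. Simulations and experiments remain to be carried out, especially with measurement noise. It is also open whether memoryless feedback attains the bound of Theorem~\ref{thm:M} on every closed manifold, as it does on $\SO$.

\end{document}
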